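# The integrality gap of flows with unit path capacities in acyclic networks is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** A one-flow is an $s$-$t$-flow that sends at most one unit along each path. Martens and Skutella introduced the maximum one-flow problem and placed its integrality gap between $11/10$ and $O(\log m)$, where $m$ is the number of arcs. We determine the gap for acyclic networks with integral capacities. Planar examples with capacities 1 and 2 show that it is at least $3/2$, and we prove a matching upper bound. More precisely, if the fractional optimum rounds up to $n$, then the integral optimum is at least $\lceil 2n/3\rceil$, and this is best possible for every $n$. The proof yields a $3/2$-approximation algorithm for acyclic networks with runtime polynomial in input plus output size. We also answer a question of Martens and Skutella with an instance of capacitated set packing whose additive integrality gap exceeds 1.

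**Keywords** Network flows · Integrality gap · Approximation algorithms · Packing problems

## 1 Introduction

**Problem definition and notation** Let $D=(V,A)$ be a digraph with $m$ arcs, a source $s$, a sink $t$, and integral arc capacities $u$. Parallel arcs are allowed. A *one-flow* assigns a value $x_P\in[0,1]$ to every simple $s$-$t$-path $P$ such that
$$\sum_{P\ni a}x_P\le u(a)\qquad\forall a\in A.$$
The *maximum one-flow problem* (*max-1FP*) asks to maximize the value $\sum_P x_P$. An *integral* one-flow is thus a set of pairwise distinct paths that respects the capacities. We write $F_F^*$ and $F_I^*$ for the fractional and the integral optimum. The *integrality gap* of a class of networks is the supremum of $F_F^*/F_I^*$ over the class.

**Related results from the literature** The problem is due to Martens and Skutella (2009); see also Martens (2007). They give an FPTAS for the fractional problem, prove that the integral problem is strongly NP-hard in acyclic networks, and exhibit an acyclic network with gap $11/10$. Their general upper bound, for both the gap and the ratio of a randomized algorithm, is $O(\log m)$. They obtain constant ratios if all capacities are $\Omega(\log m)$, or if $F_F^*\ge cm$ for a constant $c>1$. We know of no published improvement of these bounds.

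Our main tool is the classical fact that a flow can be made integral by rounding each arc value up or down (see Schrijver 2003). Applying it to an auxiliary network in order to control many partial sums at once is a technique familiar from Baranyai (1975).

**Contribution of this paper** We show exactly how far the bounds on the gap can be improved in acyclic networks. In Sect. 2 we construct networks whose gap tends to $3/2$. There we also answer the question that concludes Sect. 2 of Martens and Skutella (2009).

Sections 3 and 4 prove that no acyclic network is worse. We turn a one-flow of value $F$ into $\lceil F\rceil$ distinct paths, colored with three colors, such that deleting *any* one color leaves a feasible solution. Section 5 derives the exact gap and the approximation algorithm.

The upper bound needs acyclicity, because we repeatedly join the beginning of one path to the end of another. We claim no upper bound for networks with directed cycles.

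## 2 Networks with a large integrality gap

The *ladder* $L_k$ consists of two $s$-$t$-paths
$$Y=(s,y_1,\dots,y_{2k},t),\qquad Z=(s,z_1,\dots,z_{2k},t),$$
together with rungs $(y_i,z_i)$ for odd $i$ and $(z_i,y_i)$ for even $i$. The arcs of $Y$ have capacity 2, and all other arcs have capacity 1. The ladder is planar and acyclic.

**Proposition 2.1** *In $L_k$ we have $F_I^*=2$ and $3-1/k\le F_F^*\le 3$.*

*Proof* For $j=1,\dots,k$, let $Y_j$ arise from $Y$ by replacing the arc $(y_{2j-1},y_{2j})$ with the detour through $z_{2j-1}$ and $z_{2j}$. Send 1 along $Y$, $1/k$ along each $Y_j$, and $1-1/k$ along $Z$. The detours are disjoint, so this is a one-flow of value $3-1/k$.

For each $i$, the $i$th arcs of $Y$ and $Z$ form a cut of capacity 3. A flow of value 3 therefore saturates all arcs of $Y$ and $Z$. By flow conservation it uses no rung, so it sends two units along $Y$ and is not a one-flow. Hence $\{Y,Z\}$ is an optimal integral solution. □

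**Theorem 2.2** *For every $n\in\mathbb N$ and $\delta>0$, there is a planar acyclic network with capacities in $\{1,2\}$ such that $n-\delta<F_F^*\le n$ and $F_I^*=\lceil 2n/3\rceil$.*

*Proof* Compose in parallel $\lfloor n/3\rfloor$ copies of $L_k$, with $k>n/\delta$, and $n \bmod 3$ arcs of capacity 1. Both optima are additive under parallel composition. □

We now turn to chains of parallel arcs. Here the max-1FP is the *capacitated set packing problem*: given $c_1,\dots,c_k\in\mathbb N$, choose as many distinct subsets of $\{1,\dots,k\}$ as possible such that each element $i$ lies in at most $c_i$ of them. In the fractional version, subsets are chosen with multiplicities in $[0,1]$. Martens and Skutella (2009) give an instance with $F_F^*-F_I^*=1/2$ and ask whether the difference can be 1 or more.

The following example combines the padding used in their NP-hardness proof with coprime sizes, as known from cutting stock instances without the integer round-up property (see Rietz et al. 2002).

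**Proposition 2.3** *There is an instance of capacitated set packing with $k=26$ and $F_F^*-F_I^*\ge 211/210$.*

*Proof* For $p=2,3,5,7$, take a class of $n_p=3,4,8,11$ elements, respectively, each of size $210/p$. Write $\ell_i$ for the size of element $i$ and $\ell(S)$ for the total size of a set $S$. All sizes add up to $1261=6\cdot210+1$. Let $\mathcal L$ be the family of all sets of size less than 210, and put $c_i:=1+|\{S\in\mathcal L: i\in S\}|$.

Choose all of $\mathcal L$. In addition, order each class cyclically and choose its $n_p$ intervals of length $p$ with multiplicity $1/p$. This shows that $F_F^*\ge|\mathcal L|+6+1/210$.

Assume that $\mathcal F$ is a feasible family of $|\mathcal L|+6$ sets, in which element $i$ occurs $d_i$ times. Then
$$\sum_i \ell_i(c_i-d_i)+\sum_{S\in\mathcal F\setminus\mathcal L}(\ell(S)-210)+\sum_{S\in\mathcal L\setminus\mathcal F}(210-\ell(S))=1261-6\cdot 210=1.$$
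All terms are nonnegative integers, and $\ell_i\ge30$. So some set has size 211 or 209.

Reducing modulo $2,3,5,7$ shows that a set of size 211 contains at least $1,1,3,4$ elements of the four classes, and hence has size at least 421. Likewise, a set of size 209 contains at least $1,2,2,3$ elements, and hence has size at least 419. Both are impossible, so $F_I^*\le|\mathcal L|+5$. □

We leave open whether this additive gap is bounded by a constant.

## 3 Rounding a fractional one-flow

This section and the next prove the following theorem.

**Theorem 3.1** *Let $x$ be a one-flow of value $F$ in an acyclic network with integral capacities. Then there are $n:=\lceil F\rceil$ distinct $s$-$t$-paths, colored with three colors, such that the paths of any two colors form an integral one-flow. If $x$ is given as a list of paths with rational values, they can be computed in polynomial time.*

The case $F\le1$ is trivial. If $1<F\le2$, there is an ordinary integral flow of value 2. Should its two paths coincide, we replace one copy by another path used by $x$. From now on, let $F>2$.

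We delete everything that lies on no $s$-$t$-path. We may assume that every node other than $t$ has exactly two outgoing arcs: replace a node of larger out-degree by a binary tree whose new arcs have capacity $n$, and add a parallel arc of capacity 0 where the out-degree is 1. Number the nodes $1,2,\dots$ in topological order.

A *prefix* is a directed path starting in $s$. Its *weight* $w(\alpha)$ is the total flow on the paths that begin with $\alpha$. A path from the last node of $\alpha$ to $t$ is a *continuation* of $\alpha$. We write concatenation as juxtaposition.

Let $a$ and $b$ be the arcs leaving $v$. A prefix $\beta$ ending in $v$ *leans towards* $a$ if $w(\beta b)<1<w(\beta a)$. We call $x$ *aligned at* $v$ if, whenever some prefix leans towards $a$, every prefix $\alpha$ that ends in $v$ and has $w(\alpha)\le3$ satisfies
$$w(\alpha b)=0\qquad\text{or}\qquad w(\alpha b)\le 1\le w(\alpha a),\tag{1}$$
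and likewise with $a$ and $b$ interchanged.

**Lemma 3.2** *In polynomial time, $x$ can be replaced by a one-flow that has the same flow on every arc and is aligned at all nodes.*

*Proof* We treat the nodes in topological order. At $v$, view the flow through $v$ as a matrix $(x_{\alpha\sigma})$ whose rows are the prefixes in use and whose columns are the continuations in use. Among all matrices with entries in $[0,1]$ and the same row and column sums, choose one that maximizes
$$\Psi:=\sum_\alpha\big(\min\{1,w(\alpha a)\}+\min\{1,w(\alpha b)\}\big).$$
This is a linear program. Since $D$ is acyclic, the result is a one-flow with the same arc flows. The weights occurring in (1) at earlier nodes do not change.

Suppose that $\beta$ leans towards $a$ and that $\alpha$, with $w(\alpha)\le3$, violates (1). Then $\alpha\ne\beta$ and $w(\alpha b)>0$. Moreover,
$$w(\alpha b)>1\qquad\text{or}\qquad w(\alpha a)<1.\tag{2}$$
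In both cases $w(\alpha a)<2$, so at most one path beginning with $\alpha a$ has flow 1. At least two paths beginning with $\beta a$ have positive flow. Hence some continuation $\sigma$ starting with $a$ has $x_{\beta\sigma}>0$ and $x_{\alpha\sigma}<1$. Also, some continuation $\tau$ starting with $b$ has $x_{\alpha\tau}>0$, and $x_{\beta\tau}\le w(\beta b)<1$.

Move a small amount $\epsilon$ from $\beta\sigma$ to $\beta\tau$ and from $\alpha\tau$ to $\alpha\sigma$. The contribution of $\beta$ to $\Psi$ grows by $\epsilon$, and by (2) that of $\alpha$ does not decrease. This contradicts maximality.

It remains to keep the support small. After each node, we pass to a basic nonnegative solution, on the current support, of the equations that fix all arc flows and the weights of all one-arc extensions of prefixes of weight greater than 1. There are at most $|A|+2|V|F$ such equations. Prefixes of weight at most 1 keep weight at most 1, so we still have a one-flow. For these prefixes, (1) says that together they send no flow into $b$, and the equations preserve this. Thus alignment at the treated nodes is preserved.

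All systems have polynomial size and coefficients $0,\pm1$. If we use basic solutions throughout, each step adds only polynomially many bits to the common denominator. □

Next we need some terminology for a set $\mathcal Q$ of distinct $s$-$t$-paths. The paths of $\mathcal Q$ that begin with a given prefix form a *group*, provided there are any. The group lies *on* the last arc of the prefix and *arrives* at its last node. It is *split* at that node if its paths use both outgoing arcs. Otherwise it *passes* along one arc, and we continue to regard it as the same group. Groups of one, two, and three paths are *singles*, *pairs*, and *triples*.

**Lemma 3.3** *In polynomial time, one can find a set $\mathcal Q$ of $n$ distinct $s$-$t$-paths, and mark some groups of at least three paths on some of their arcs, such that the following hold.*

(i) *Let $r(a)$ be the number of marked groups on arc $a$. Let $q(a)$ be 2 if $a$ carries both a pair and a single, 1 if it carries just one of these two kinds, and 0 otherwise. Then at most $u(a)+\max\{0,\,r(a)+q(a)-1\}$ paths use $a$.*

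(ii) *A marked triple stays marked until it is split.*

(iii) *Suppose that a pair or a marked triple arrives at $v$ and passes along $a$. Then every single arriving at $v$ leaves along $a$, and every pair or marked triple arriving at $v$ sends at most one path along the other arc.*

*Proof* Let $x$ be aligned. A prefix is *heavy* if its weight exceeds 2, and *light* otherwise. A *seed* is a light one-arc extension of a heavy prefix. We divide the weight of a light prefix $\alpha$ into its *base* $\min\{w(\alpha),1\}$ and its *excess* $\max\{w(\alpha)-1,0\}$. Let $B(a)$ and $E(a)$ be the total base and excess of the light prefixes with last arc $a$. Define $B(v)$ and $E(v)$ in the same way for the light prefixes ending in $v$.

*Main and side arcs.* For an arc $e$ leaving $v$, let $f_e$ be the sum of $w(\alpha e)$ over the light prefixes $\alpha$ ending in $v$. We name the outgoing arcs of $v$ the *main arc* $a$ and the *side arc* $b$ as follows.

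- Call $v$ *leaning* if some prefix of weight at most 3 leans towards one of its outgoing arcs. By (1) this arc is unique, and we let it be $a$. By (1) again, every light $\alpha$ ending in $v$ has the same base as $\alpha a$, and $\alpha b$ has no excess. Hence $f_b\le E(v)$.
- If $v$ is not leaning, choose the names such that $f_b\le f_a$. Both extensions of a light $\alpha$ ending in $v$ have weight at most 1, since otherwise $\alpha$ would lean. So neither has excess, and $f_b\ge E(v)$.

*An auxiliary flow.* Take a node for each heavy prefix and each seed, nodes $e^B,e^E$ for each arc $e$, and nodes $v^B,v^E,v^\circ$ for each node $v$. Send the following amounts along arcs between them.

1. From each heavy prefix $\alpha$ to each extension $\alpha e$, send $w(\alpha e)$.
2. From each seed with last arc $e$, send its base to $e^B$ and its excess to $e^E$.
3. For each arc $e$ with head $v$, send $B(e)$ from $e^B$ to $v^B$ and $E(e)$ from $e^E$ to $v^E$.
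4. At each $v\neq t$, with main arc $a$, side arc $b$, and $h:=\min\{E(v),f_b\}$, send the amounts in the table.

| arc | $(v^E,a^E)$ | $(v^E,v^\circ)$ | $(v^B,v^\circ)$ | $(v^B,a^B)$ | $(v^\circ,b^B)$ |
|---|---|---|---|---|---|
| flow | $E(v)-h$ | $h$ | $f_b-h$ | $B(v)-f_b+h$ | $f_b$ |

At a leaning node $h=f_b$. At any other node $h=E(v)$, and $(v^B,a^B)$ carries $f_a$. The two cases above therefore give flow conservation at all $e^B$ and $e^E$. Prefixes ending in $t$ have weight at most 1, so none of them is heavy and $E(t)=0$. We have thus defined a flow of value $F$ from the trivial prefix to $t^B$.

Round every arc value up or down so as to obtain an integral flow of value $n$. This is possible because our flow is a convex combination of the integral flows obtainable by such roundings. Denote the rounded values in items 1 and 3 by $\hat w,\hat B,\hat E$.

*The paths.* We move $n$ tokens from $s$ through $D$ in topological order. Exactly $\hat w(\alpha)$ tokens follow each heavy prefix or seed $\alpha$. From the last arc of its seed on, a token is called *pooled*. A seed receives at most two tokens. It receives two exactly if its excess is rounded to 1, since positive excess implies base 1.

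We maintain that each arc $e$ carries $\hat B(e)+\hat E(e)$ pooled tokens, among which there are exactly $\hat E(e)$ pairs. Suppose that $\pi$ pooled pairs arrive at $v$, so that $\pi$ is the rounded inflow of $v^E$. Let $j$ be the rounded flow on $(v^\circ,b^B)$.

- If $v$ is leaning, then $(v^B,v^\circ)$ carries no flow, so $j\le\pi$. Split $j$ of the pairs and send all other pooled tokens along $a$. The number $\pi-j$ of remaining pairs is the rounded flow on $(v^E,a^E)$.
- Otherwise $(v^E,a^E)$ carries no flow, so $j\ge\pi$. The rounded flow $j'$ on $(v^B,a^B)$ satisfies $j'\ge\lfloor f_a\rfloor\ge j-1$. The number of arriving pooled tokens is $j+j'\ge2\pi$, which gives $j'\ge\pi$. Split all $\pi$ pairs, and distribute the singles such that $j$ tokens take $b$ and $j'$ take $a$.

In both cases the invariant is preserved. All tokens reach $t$ as singles, so they trace a set $\mathcal Q$ of $n$ distinct paths. Mark the group of a heavy prefix $\alpha$ on the last arc of $\alpha$ if $\hat w(\alpha)>w(\alpha)$. Such a group has at least three paths.

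*Property* (i). The number of paths on $a$ is $\hat B(a)+\hat E(a)+\sum_\alpha\hat w(\alpha)$, summed over the heavy prefixes with last arc $a$. Before rounding, this sum was at most the integer $u(a)$. If $\rho$ of its terms have increased, it is now at most $u(a)+\max\{0,\rho-1\}$.

If $E(a)$ has increased, then $a$ carries a pair. Suppose that $B(a)$ has increased, and let $\lambda$ be the number of light prefixes with last arc $a$ and positive excess. Then $\hat E(a)\le\lambda\le B(a)<\hat B(a)$, so $a$ carries a single. Hence $\rho\le r(a)+q(a)$.

*Property* (ii). The prefix of a triple is heavy, and the triple is marked exactly if this prefix has weight less than 3. Weights do not increase along a path.

*Property* (iii). If a pooled pair passes along $a$, then $v$ is leaning with main arc $a$. Any other pair, and any marked triple, belongs to a heavy prefix of weight less than 3. If it passes along $a$, then its other extension is rounded to 0 and has weight less than 1. So the prefix leans towards $a$, and again $v$ is leaning with main arc $a$. The assertion now holds by construction for pooled tokens, which include all singles. For the other pairs and the marked triples it follows from (1). □

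## 4 Coloring the paths

By Lemma 3.3(i), it suffices that every color occurs at least $r(a)+q(a)-1$ times on each arc $a$. We reduce this requirement to the following lemma.

**Lemma 4.1** *Consider a finite set of items, some of which are grouped into disjoint couples. Each couple has an item as its anchor, and repeatedly passing from a member of a couple to the anchor never leads back to the same item. Let $M$ be a matching on the items. Then the items can be colored with three colors such that each couple together with its anchor shows all three colors, and the two ends of each edge of $M$ have different colors.*

*Proof* We use induction on the number of couples. Without couples the claim is clear. Otherwise there is a couple $\{y,z\}$ neither of whose members is an anchor. Delete $y$ and $z$. If both were matched to items outside the couple, match these two partners to each other. Color the rest by induction.

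There are two ways to give $y$ and $z$ the two colors missing at their anchor. Each partner excludes at most one way. Both ways are excluded only if there are two partners of the same color, which the new edge prevents. □

**Escorts** Order the pairs by age, that is, by the node at which they split off from a larger group, with ties broken arbitrarily. Exchanging the continuations of two pairs that arrive at the same node keeps the paths distinct and preserves Lemma 3.3. Going through the nodes in topological order, we may therefore assume:

$(\ast)$ *The pairs that are split at a node are the youngest of the pairs arriving there.*

Now go through the arcs in the order of their tails. Whenever an arc carries a pair and a single, but no pair that has an escort, appoint one of its singles as the *escort* of its oldest pair. The appointment ends when that pair is split.

By Lemma 3.3(iii), an escort travels with its pair until then. Consequently, no single escorts two pairs at once, and every arc $a$ with $q(a)=2$ carries a pair together with its escort.

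**Marked triples** When a marked triple $T$ is split, it breaks into a single and a pair $p(T)$. Let $a(T)$ be the first arc of this pair. We call $T$ *late* if $p(T)$ receives an escort, but only after $a(T)$. A late triple is *exempt* if no single arrives at the node where it is split. All marked triples that are not exempt are *bound*.

**Lemma 4.2**

(i) *If a late triple $T$ is split at $v$, then $a(T)$ carries no single, no pair arrives at $v$, and no other late triple is split at $v$.*

(ii) *An arc on which an exempt triple is marked carries no single, no pair, and no other marked exempt triple.*

*Proof* (i) By $(\ast)$ and Lemma 3.3(iii), an older pair on $a(T)$ would accompany $p(T)$ until $p(T)$ is split, so $p(T)$ would never get an escort. Thus $p(T)$ is the oldest pair on $a(T)$. In particular, no pair enters $a(T)$ with an escort. If there were a single on $a(T)$, then $p(T)$ would get its escort there. So there is none.

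A pair arriving at $v$ cannot be split there, as this would put a single on $a(T)$. It cannot pass along $a(T)$, being older than $p(T)$. It cannot pass along the other arc either, by Lemma 3.3(iii), because $T$ sends two paths along $a(T)$.

A second late triple split at $v$ would have to send its pair along $a(T)$. But only one pair is the oldest on that arc.

(ii) Let $T$ be exempt and marked on the arc. If the arc carries a single or a pair, then by Lemma 3.3(ii) and (iii) so does every later arc of $T$. Hence a single or a pair arrives at the node where $T$ is split. This contradicts (i) or the definition of exempt.

Two exempt triples marked on the same arc travel together until one of them is split. By (i), the other is not split at the same node. On its next arc it is still marked and is accompanied by a single or a pair, which we have just excluded. □

**Segments** We cut the paths into *segments* at two kinds of *junctions*.

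- Where an escorted pair is split, its escort and exactly one of its two paths leave along the same arc. Cut these two paths at that node.
- Where a late bound triple $T$ is split, choose a single that arrives at that node. By Lemma 4.2(i), it leaves along the same arc as the single of $T$. Cut these two paths at that node.

Each junction has two incoming and two outgoing segments, and the outgoing ones start with the same arc. No path takes part in two junctions at one node, because a single escorts at most one pair at a time and by Lemma 4.2(i). A path is on its first segment as long as it belongs to a group of two or more paths.

Our items are the segments and some dummies. For a pair $p$, let $\mu(p)$ be the segment of its escort during the appointment, or a new dummy if $p$ never has an escort.

A *block* is an inclusion-wise minimal group of at least four paths. Since the groups form a laminar family, blocks are disjoint. We define couples and a set $M$ of edges as follows.

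(C1) For each pair $p$, the first segments of its paths form a couple with anchor $\mu(p)$.

(C2) At the junction of an escorted pair $p$, the outgoing segments form a couple. Its anchor is the first segment of the path of $p$ that is not cut there.

(C3) In each block that contains no bound triple, choose two disjoint sets of two paths, each of which is a pair or consists of two paths that never belong to a pair. This is possible since the block has at least four paths. For a set of the second kind, make the two first segments a couple with a new dummy as anchor. Join the anchors of the two chosen sets by an edge of $M$.

In addition, some items are declared *copies* of others and must receive the same color.

(K1) For each bound triple $T$, the first segment $\sigma(T)$ of its single is a copy of $\mu(p(T))$.

(K2) At the junction of a late bound triple, the two outgoing segments are copies of the two incoming segments, in an order that we are free to choose.

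The *parent* of a member of a couple is the anchor, and the parent of a copy is its original. Every item has at most one parent.

**Lemma 4.3** *After omitting redundant conditions in* (K1)*, the orders in* (K2) *can be chosen such that the parent relation has no cycle.*

*Proof* The *time* of a first segment is the node at which its path becomes a single. The time of any other segment is its first node. Dummies have time 0.

First leave out (K2). Passing to the parent strictly decreases the time in (C1) and (C3). In (C2) it preserves the time and leads to a member of a couple from (C1). In (K1) it does not increase the time unless $T$ is late. If $T$ is late, then $\sigma(T)$ has no child so far and lies on no cycle.

A cycle therefore consists of links (K1) for triples $T$ that are split at a common node and whose pairs receive their escorts on $a(T)$. At most one escort is appointed per arc, and $\sigma(T)$ does not use $a(T)$. So the cycle consists of two items that are copies of each other, and we omit one of the two conditions.

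Now insert (K2), treating the junctions in reverse topological order. Let $T$ be split at $v$. Let $X$ and $\sigma(T)$ be the incoming segments of its junction, and let $z,z'$ be the outgoing ones. The latter have time $v$ and no parent yet.

The time of $X$ is less than $v$. A link that increases the time can only be reached through an inserted link (K2), and these start at times greater than $v$. Thus all ancestors of $X$ have time less than $v$, and $X$ descends from neither $z$ nor $z'$. The item $\sigma(T)$ descends from at most one of them, say not from $z'$. Make $z$ a copy of $X$ and $z'$ a copy of $\sigma(T)$. This creates no cycle. □

*Proof of Theorem 3.1* An item has a copy only if it is $\mu(p(T))$ for a bound triple $T$, or an incoming segment at the junction of a late bound triple. A segment ends in at most one junction, and the segment of an escort ends in the junction of its pair. So every item has at most one copy. For the same reason, the ends of the edges of $M$ are pairwise distinct and have no copies.

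Hence the copy links form disjoint chains, each containing at most one end of an edge of $M$. Contract each chain to one item. Then $M$ is a matching, and by Lemma 4.3 we can apply Lemma 4.1. This colors all segments.

At every junction, the incoming segments have the same colors as the outgoing ones. For a late bound triple this is (K2). For an escorted pair, (C1) and (C2) show that both sides have the two colors that differ from the color of the uncut path.

Reconnect the segments at each junction according to their colors. This yields $n$ monochromatic paths and leaves the number of paths on every arc unchanged. The new path that starts with the first segment of $Q\in\mathcal Q$ agrees with $Q$ up to and including the first arc on which $Q$ is a single. The new paths are therefore distinct.

Each of the following shows all three colors:

- a pair together with its escort, by (C1);
- a bound triple, by (C1) and (K1);
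- a group of at least four paths, because it contains a block, and a block contains a bound triple or two couples whose anchors have different colors.

Consider an arc $a$. If an exempt triple is marked on $a$, then by Lemma 4.2(ii) we have $q(a)=0$, and the other $r(a)-1$ marked groups show all colors. Otherwise all $r(a)$ marked groups show all colors, and if $q(a)=2$, so does a pair with its escort. In every case each color occurs at least $r(a)+q(a)-1$ times on $a$. By Lemma 3.3(i), deleting any one color leaves at most $u(a)$ paths on $a$.

All steps take polynomial time. □

## 5 Approximating the integral max-1FP

Deleting the smallest color class in Theorem 3.1 and comparing with Theorem 2.2 gives our main result.

**Theorem 5.1** *In every acyclic network with integral capacities,*
$$F_I^*\ \ge\ \Big\lceil \tfrac23\,\lceil F_F^*\rceil\Big\rceil .$$
*For every value of $\lceil F_F^*\rceil$, equality holds in some planar acyclic network with capacities in $\{1,2\}$. In particular, the integrality gap of the max-1FP in acyclic networks with integral capacities is exactly $3/2$.*

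**Theorem 5.2** *The integral max-1FP in acyclic networks has a $3/2$-approximation algorithm with runtime polynomial in input plus output size.*

*Proof* We may assume that $F_I^*\ge1$. Theorem 4.1 of Martens and Skutella (2009) computes a one-flow of value at least $(1-\epsilon)F_F^*$ in time polynomial in the input size, $1/\epsilon$, and $F_F^*$. Run it with $\epsilon=1/2$, and let $F_0$ be the value obtained. Run it again with $\epsilon=1/(4F_0)$. The new value $F$ is at least $F_F^*-1/2$, so $\lceil F\rceil\ge F_I^*$.

Theorem 3.1 now yields an integral one-flow with at least $\frac23\lceil F\rceil\ge\frac23F_I^*$ paths. This number is $\Omega(F_F^*)$, which gives the bound on the runtime. □

By Theorem 2.2, no analysis that compares with the fractional optimum can give a ratio below $3/2$. Whether a better ratio can be achieved in acyclic networks by other means remains open.
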